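\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\hd}[1]{\medskip\noindent{\bf #1}}
\newcommand{\eop}{\hfill$\blacksquare$\medskip}
\begin{document}

\title{The worst-case number of policy iterations for polynomially conditioned linear quadratic stochastic control is nearly linear in the dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines, up to logarithmic factors, how many steps exact policy iteration (PI) needs in the worst case for polynomially conditioned, continuous-time linear quadratic stochastic (LQS) problems with positive definite weights. Let $n$ be the state dimension, and let $\kappa$ bound the norms of the coefficients, the weights, the inverse weights and the initial cost matrix. For all large $n$ we construct a problem with $\kappa\le n^{20}$ on which PI needs at least $n/5$ steps to reach accuracy $1/2$. It has about $n/5$ inputs, one Brownian motion, state- and control-dependent noise, and rational data of $O(\log n)$ bits per entry. We also prove that $O(n\log^3\kappa+\log(1/\varepsilon))$ steps always give accuracy $\varepsilon$. The slowdown is caused by the noise: without it, $O(\log^2 n)$ steps give accuracy $1/2$ at the same conditioning.
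\end{abstract}

\noindent{\bf Key Words:} Linear quadratic stochastic optimal control, Policy iteration, Iteration complexity, Adaptive dynamic programming

\section{INTRODUCTION}

Linear quadratic stochastic (LQS) control goes back to Wonham \cite{Wonham}. On an infinite horizon, the optimal feedback is given by a stochastic algebraic Riccati equation (SARE), and policy iteration (PI) is a standard way to solve that equation. Kleinman \cite{Kleinman} proved that PI converges for systems without noise. Damm and Hinrichsen \cite{Damm} and Ni and Fang \cite{Ni} treated systems whose diffusion depends on the state and the control.

PI also underlies much of adaptive dynamic programming (ADP). Jiang and Jiang \cite{Jiang} carried out Kleinman's iteration from measured data. Zhang \cite{Zhang}, whose paper is our starting point, did the same for LQS problems with all four coefficient matrices unknown. Cao et al. \cite{Cao} recently studied how to obtain the initial stabilizer. The convergence proofs in \cite{Jiang,Zhang} show that, under a rank condition, the data-driven iterates coincide with those of PI. These algorithms are therefore exactly as fast as PI itself.

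Regarding speed, PI is Newton's method and is locally quadratically convergent. Guo and Lancaster \cite{Guo} analysed the slower convergence that occurs when the derivative at the solution is singular. In discrete time, Fazel et al. \cite{Fazel} obtained a global linear rate for the Gauss--Newton method, which contains PI as a special case. Gravell et al. \cite{Gravell} extended it to multiplicative noise. The resulting iteration bounds are polynomial in the conditioning of the problem. For finite Markov decision processes the worst case is better understood: Fearnley \cite{Fearnley} proved an exponential lower bound, and Ye \cite{Ye} proved a strongly polynomial upper bound for a fixed discount factor.

However, we know of no result that determines the worst-case iteration count for LQS problems. In particular, one would like to know whether the very fast convergence seen in simulations is guaranteed whenever the problem is not exponentially ill-conditioned. The main contribution of this paper is a negative answer, with an upper bound that matches it up to logarithms.

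Specifically, assume that the weights are positive definite and that each step is computed exactly. Let $n$ be the state dimension and $\kappa$ the condition number of Definition 2. For $\kappa\le n^{20}$ and any number of inputs, the worst-case number of steps needed to reach accuracy $1/2$ is
\[
\text{between } n/5 \text{ and } O(n\log^3 n) \text{ with noise},\qquad O(\log^2n)\text{ without noise},
\]
for all large $n$. The lower bound is Theorem 1. It uses a single Brownian motion whose coefficient depends on both the state and the control, which is the model of \cite{Zhang}. The upper bound is Theorem 2, and it holds for every $\kappa$. The noise-free estimate, Proposition 1, is included only for comparison.

The lower bound comes from a chain of small subsystems that delay one another. Such chains are familiar from Markov decision processes \cite{Fearnley}, but there they rely on discrete switches between actions, which are not available here. The upper bound combines the dyadic estimate for triangular truncation (see Kwapie\'n and Pe{\l}czy\'nski \cite{KP}) with a pair of dissipation inequalities of the kind used in model reduction by Benner et al. \cite{Benner}. The noise-free estimate uses the classical return-difference identity and Jensen's formula, in the spirit of Wilson's Newton method for spectral factorization \cite{Wilson}.

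Section 2 states the problem and recalls PI. Section 3 proves the bounds. Section 4 illustrates the delay on a small example, and Section 5 concludes.

\hd{Notation.} We write $|\cdot|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $|x|_M^2=x^TMx$. Symmetric matrices are ordered in the positive semidefinite sense. We put $e_1=(1,0)^T$ and $\mathbf 1=(1,1,1)^T$. The process $w(\cdot)$ is a scalar standard Brownian motion on a filtered probability space satisfying the usual conditions. All constants in $O(\cdot)$ are absolute.

\section{PROBLEM FORMULATION}

We study the system
\begin{equation}\label{sys}
dx(s)=[Ax(s)+Bu(s)]ds+[Cx(s)+Du(s)]dw(s),\qquad x(0)=x_0,
\end{equation}
with $x(s)\in\mathbb R^n$ and $u(s)\in\mathbb R^m$. The cost is
\[
J(u(\cdot))=\E\int_0^\infty\big(|x(s)|_Q^2+|u(s)|_R^2\big)ds .
\]

\hd{Definition 1.} A matrix $K\in\mathbb R^{m\times n}$ is a stabilizer if the feedback $u=Kx$ gives $\E|x(s)|^2\to0$ for every $x_0$.

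\medskip
Put
\[
\mathcal L_K(Y)=(A+BK)^TY+Y(A+BK)+(C+DK)^TY(C+DK).
\]
We use the standard Lyapunov theory of this operator, see \cite{Damm}. The gain $K$ is a stabilizer if and only if $\mathcal L_K(Y)<0$ for some $Y>0$. In that case $A+BK$ is Hurwitz and the closed loop decays exponentially in mean square. Moreover, for symmetric $W$, the equation $\mathcal L_K(Y)+W=0$ has a unique solution, given by $x_0^TYx_0=\E\int_0^\infty x^TWx\,ds$ along the closed loop.

\hd{Assumption 1.} $Q>0$, $R>0$, and a stabilizer $K_0$ is given.

\hd{Problem (LQS).} Minimize $J(u(\cdot))$ over the progressively measurable controls with $\E\int_0^\infty(|x|^2+|u|^2)ds<\infty$.

\medskip
The associated SARE is
\[
A^TP+PA+C^TPC+Q-(PB+C^TPD)(R+D^TPD)^{-1}(B^TP+D^TPC)=0 .
\]
For $i=0,1,2,\dots$, PI computes
\begin{align}
&\mathcal L_{K_i}(P_i)+Q+K_i^TRK_i=0,\label{pe}\\
&K_{i+1}=-(R+D^TP_iD)^{-1}(B^TP_i+D^TP_iC).\label{pi}
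\end{align}
Its convergence is known \cite{Damm,Ni}.

\hd{Lemma 1.} Under Assumption 1, every $K_i$ is a stabilizer and $P_0\ge P_1\ge\cdots$. The limits $P^*=\lim P_i$ and $K^*=\lim K_i$ exist, $P^*>0$ solves the SARE, and $K^*$ is a stabilizer. The feedback $u=K^*x$ is optimal, with cost $x_0^TP^*x_0$.

\hd{Definition 2.} The condition number of an instance $(A,B,C,D,Q,R,K_0)$ is
\[
\kappa=\max\{2,|A|,|B|,|C|,|D|,|Q|,|R|,|Q^{-1}|,|R^{-1}|,|P_0|\}.
\]
An iterate has accuracy $\varepsilon$ if $|P_i-P^*|\le\varepsilon$.

\medskip
The number $\kappa$ also controls the stability margins. Indeed $Q\ge\kappa^{-2}P_i$, so $\E|x(s)|^2_{P_i}$ decays at least at rate $\kappa^{-2}$ under the gain $K_i$.

\hd{Remark 1.} Algorithm 1 of \cite{Zhang} generates exactly the sequence (\ref{pe})--(\ref{pi}) when the integrated second moments of $(x,u)$ in its data span the symmetric matrices of order $n+m$. The results below apply to it whenever this rank condition holds. If data from several experiments are pooled, the condition can be met for every system. It suffices to run short experiments with constant inputs, from pairs $(x_0,u)$ whose outer products span those matrices.

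\section{ITERATION COMPLEXITY OF THE PI ALGORITHM}

\subsection{The lower bound}

Let $N$ be an integer larger than a suitable absolute constant, and put
\[
\eta=1/N,\qquad \theta=\eta^{16},\qquad \mathcal I=[\eta^6/4,\,3\eta^6].
\]
Define $\Theta=\diag(3,2,1)$ and
\[
F=-\begin{bmatrix}1/2&0&0\\1&1/2&0\\1&1&1/2\end{bmatrix},\qquad
S=\begin{bmatrix}3&2&1\\2&2&1\\1&1&1\end{bmatrix}.
\]
Then $S>0$, $|S^{-1}|\le4$, and
\begin{equation}\label{copy}
F^T+F+\mathbf 1\mathbf 1^T=0,\qquad F^T\Theta+\Theta F+S=0 .
\end{equation}

The state consists of scalars $\xi_0,\dots,\xi_N$ and $y_1,\dots,y_N$ and of vectors $z_0,\dots,z_{N-1}\in\mathbb R^3$. The inputs are $u_0,\dots,u_N$. Thus $n=5N+1$ and $m=N+1$. With the conventions $z_N=0$ and $u_{N+1}=0$, the dynamics are
\begin{equation}\label{ex}
\begin{aligned}
d\xi_0&=-\tfrac12\xi_0\,ds+\mathbf 1^Tz_0\,dw,\\
d\xi_j&=(-\tfrac12\eta^4\xi_j+\eta u_j)\,ds+\mathbf 1^Tz_j\,dw,&&1\le j\le N,\\
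dy_j&=(-y_j+u_j)\,ds,&&1\le j\le N,\\
dz_j&=Fz_j\,ds+(\eta^2\xi_{j+1},\ \eta u_{j+1},\ \eta^{-4}u_{j+2})^T dw,&&0\le j<N .
\end{aligned}
\end{equation}
The running cost is
\begin{equation}\label{excost}
\theta\xi_0^2+u_0^2+\sum_{j=1}^N\big(\theta\eta^4\xi_j^2+2y_j^2+R_ju_j^2\big)+\theta\sum_{j=0}^{N-1}|z_j|_S^2 .
\end{equation}
Here $R_1=r_1-2\eta^2\theta$, and $R_j=r_j-2\eta^2\theta-\eta^{-8}\theta$ for $j\ge2$. The numbers $r_j\in\mathcal I$ will be chosen later, and every choice gives $R_j\ge\eta^6/8$. The initial gain $K_0$ is given by $u_0=\xi_0$ and $u_1=\dots=u_N=0$.

We first reduce PI on this system to a chain of $2\times2$ recursions. Put
\[
a=\diag(-\eta^4/2,\,-1),\qquad b=(\eta,1)^T .
\]

\hd{Lemma 2.} For all $r_1,\dots,r_N\in\mathcal I$, the gain $K_0$ is a stabilizer and $|P_0|\le2$. Every $P_i$ is block diagonal, with blocks
\[
v_{0,i}\ \text{ on }\xi_0,\qquad X_{j,i}\ \text{ on }(\xi_j,y_j),\qquad v_{j,i}I+\theta\Theta\ \text{ on }z_j ,
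\]
where $v_{j,i}=e_1^TX_{j,i}e_1$ for $j\ge1$. We have $v_{0,0}=1+\theta$ and $v_{0,i}=\theta$ for $i\ge1$. For $j\ge1$, the $i$th policy is $u_j=k_{j,i}(\xi_j,y_j)^T$, where $k_{j,0}=0$ and
\begin{align}
&(a+bk_{j,i})^TX_{j,i}+X_{j,i}(a+bk_{j,i})+\diag(\eta^4p_{j,i},2)+\rho_{j,i}k_{j,i}^Tk_{j,i}=0,\label{be}\\
&k_{j,i+1}=-b^TX_{j,i}/\rho_{j,i}.\label{bi}
\end{align}
With $v_{-1,i}=0$, the weights in these equations are
\begin{equation}\label{weights}
p_{j,i}=v_{j-1,i}+4\theta,\qquad \rho_{j,i}=r_j+\eta^2v_{j-1,i}+\eta^{-8}v_{j-2,i}.
\end{equation}

\hd{Proof.} Call a gain local if $u_0$ depends only on $\xi_0$ and each other $u_j$ depends only on $(\xi_j,y_j)$. Suppose that $K_i$ is local and that the block diagonal matrix $A+BK_i$ is Hurwitz. If $u_0=k\xi_0$, put $v_{0,i}=\theta+k^2$. Solve (\ref{be}) successively for $j=1,\dots,N$, and let $P$ have the stated blocks. Then
\begin{equation}\label{diffusion}
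\begin{split}
|Cx+Du|_P^2=\sum_{j=0}^{N-1}\Big[&v_{j,i}(\mathbf 1^Tz_j)^2+\eta^4(v_{j,i}+3\theta)\xi_{j+1}^2\\
&+\eta^2(v_{j,i}+2\theta)u_{j+1}^2+\eta^{-8}(v_{j,i}+\theta)u_{j+2}^2\Big].
\end{split}
\end{equation}
Hence $\mathcal L_{K_i}(P)+Q+K_i^TRK_i$ is block diagonal. Its $\xi_0$ block vanishes by the choice of $v_{0,i}$, its $(\xi_j,y_j)$ blocks by (\ref{be}), and its $z_j$ blocks by (\ref{copy}). So $P$ solves (\ref{pe}).

For $i=0$, the matrix $A+BK_0=A$ is Hurwitz and $X_{j,0}=\diag(1+\theta+4j\theta,1)$. Thus $0<P\le2I$, so $K_0$ is a stabilizer and $P=P_0$.

Whenever $P_i$ has the stated form, (\ref{diffusion}) gives $D^TP_iC=0$ and
\[
R+D^TP_iD=\diag(1,\rho_{1,i},\dots,\rho_{N,i}).
\]
Therefore $K_{i+1}$ is local, sets $u_0=0$, and satisfies (\ref{bi}). It is a stabilizer by Lemma 1. The first paragraph and uniqueness in (\ref{pe}) now complete the induction.\eop

Two consequences will be used repeatedly. Block $j$ depends only on $r_1,\dots,r_j$. Also, by Lemma 1, $0\le X_{j,i}\le2I$, and both $v_{j,i}$ and $\rho_{j,i}$ are nonincreasing in $i$.

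We shall arrange that $v_{j,i}\approx1$ for $i\le j$ and $v_{j,i}\approx0$ for $i>j$. The idea is as follows. While $v_{j-2,i}\approx1$, the input $u_j$ is very expensive, and block $j$ inherits the cost of block $j-1$. At step $j-1$ the value $v_{j-2,i}$ has collapsed, and $u_j$ is penalized mainly through the filter state $y_j$. The improvement step sees only half of this penalty for a slowly varying input, so it overshoots by a factor of two. The new policy costs almost as much as the old one, but the cost is now paid inside block $j$. It is therefore unaffected when the cost of block $j-1$ collapses at step $j$. A suitable $r_j$ makes PI undo the overshoot one step later. The next lemma proves these statements.

\hd{Lemma 3.} There is an absolute constant $c$ with the following property for all large $N$. Let $1\le j\le N$, fix $r_1,\dots,r_{j-1}\in\mathcal I$, and suppose that
\begin{equation}\label{hyp}
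v_{j-1,j-1}\ge\tfrac12,\qquad v_{j-2,i}\ge\tfrac12\ \ (0\le i\le j-2),\qquad \max\{v_{j-1,j},\,v_{j-2,j-1}\}\le5\eta^{15}.
\end{equation}
Then:

(i) $v_{j,j}\ge v_{j-1,j-1}-c\eta^2$ for every $r_j\in\mathcal I$;

(ii) some $r_j\in\mathcal I$ that is an integer multiple of $\eta^{52}$ gives $v_{j,j+1}\le v_{j-1,j+1}+5\theta$.

\hd{Proof.} Write $X_i,k_i,p_i,\rho_i,r$ for $X_{j,i},k_{j,i},p_{j,i},\rho_{j,i},r_j$. All estimates are uniform in $i$, $j$ and $r\in\mathcal I$. For $i\ge1$ we have $\rho_i|k_i|\le\rho_{i-1}|k_i|=|b^TX_{i-1}|$, and $k_0=0$. Hence
\begin{equation}\label{bounded}
\rho_i|k_i|=O(1),\qquad b^TX_i+\rho_ik_i=O(1)\qquad(i\ge0).
\end{equation}

\emph{Step 1: the iterations $i\le j-1$.} For $i\le j-2$, (\ref{hyp}) gives $\rho_i\ge\eta^{-8}/2$. So for $i\le j-1$ we have $k_i=O(\eta^8)$, and (\ref{bounded}) gives $\rho_i|k_i|^2=O(\eta^8)$. By (\ref{be}), the matrix $Y=X_i-\diag(p_i,1)$ then satisfies $a^TY+Ya=O(\eta^8)$. Since $a$ is diagonal, the inverse of $Y\mapsto a^TY+Ya$ has norm $O(\eta^{-4})$. Therefore
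\begin{equation}\label{wait}
X_i=\diag(p_i,1)+O(\eta^4)\qquad(0\le i\le j-1).
\end{equation}

\emph{Step 2: the iteration $i=j$.} Put $p=p_{j-1}\in[1/2,2]$. By (\ref{weights}) and (\ref{hyp}), $\rho_{j-1}=\eta^2p+O(\eta^6)$. By (\ref{bi}) and (\ref{wait}), $k_j=-(g_1,g_2)$ with
\begin{equation}\label{gains}
g_1=\eta^{-1}\big(1+O(\eta^3)\big),\qquad g_2=(\eta^2p)^{-1}\big(1+O(\eta^4)\big).
\end{equation}
The characteristic polynomial of $a+bk_j$ is $\lambda^2+\alpha_1\lambda+\alpha_0$, where
\begin{equation}\label{alpha}
\begin{aligned}
\alpha_1&=1+\tfrac12\eta^4+\eta g_1+g_2=(\eta^2p)^{-1}\big(1+O(\eta^2)\big),\\
\alpha_0&=\eta g_1+\tfrac12\eta^4(1+g_2)=1+O(\eta^2).
\end{aligned}
\end{equation}
Let $y(s)$ be the second component of $e^{(a+bk_j)s}e_1$. It solves $\ddot y+\alpha_1\dot y+\alpha_0y=0$ with $y(0)=0$ and $\dot y(0)=-g_1$. Hence $\int_0^\infty y^2ds=g_1^2/(2\alpha_0\alpha_1)$. The integral representation of the solution of (\ref{be}) gives
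\[
v_{j,j}\ge2\int_0^\infty y^2ds=\frac{g_1^2}{\alpha_0\alpha_1}=p\big(1+O(\eta^2)\big).
\]
Since $v_{j-1,j-1}\le p\le2$, this proves (i).

\emph{Step 3: a choice of $r$ that cancels the next gain on $\xi_j$.} Put $\beta_i=b^TX_ie_1$. The $(1,1)$ entry of (\ref{be}) reads
\begin{equation}\label{entry}
\eta^4(v_{j,i}-p_i)=2\beta_i\,k_ie_1+\rho_i(k_ie_1)^2 .
\end{equation}
By (\ref{hyp}), $p_j=O(\eta^{15})$ and $\rho_j=r+O(\eta^7)$. Taking $i=j$ in (\ref{entry}) and using (\ref{gains}), we obtain
\[
2g_1\beta_j=\rho_jg_1^2-\eta^4(v_{j,j}-p_j)=\eta^4\big(r\eta^{-6}-v_{j,j}+O(\eta)\big).
\]
We know that $1/2-c\eta^2\le v_{j,j}\le2$. So $\beta_j<0$ at $r=\eta^6/4$, and $\beta_j>0$ at $r=3\eta^6$. All the matrices $a+bk_i$ are Hurwitz, so $X_i$ and $k_i$ are smooth functions of $r$. Thus $\beta_j$ vanishes at some $r^\circ\in\mathcal I$.

\emph{Step 4: rounding.} Let a prime denote $d/dr$. Then $p_i'=0$ and $\rho_i'=1$. Differentiating (\ref{be}) and (\ref{bi}) gives
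\begin{align}
&(a+bk_i)^TX_i'+X_i'(a+bk_i)+U_i=0,\label{der1}\\
&k_{i+1}'=-b^TX_i'/\rho_i+b^TX_i/\rho_i^2,\label{der2}
\end{align}
where
\[
U_i=(k_i')^T(b^TX_i+\rho_ik_i)+(b^TX_i+\rho_ik_i)^Tk_i'+k_i^Tk_i .
\]
By (\ref{bounded}), $U_i=O(|k_i'|+|k_i|^2)$.

We claim that $|X_i'|\le1$ for $i\le j-1$. This holds for $i=0$, since $X_0'=0$. Suppose that it holds for $i-1$, where $1\le i\le j-1$. Then (\ref{der2}) gives $k_i'=O(\eta^8)$. As in Step 1, (\ref{der1}) gives $|X_i'|\le O(\eta^4)(|X_i'|+1)$. The claim follows for large $N$.

Since $\rho_{j-1}\ge\eta^2/2$, we now get $k_j'=O(\eta^{-4})$, and so $U_j=O(\eta^{-4})$. Also $\diag(\eta^4p_j,2)\ge4\eta^{20}I$ and $X_j\le2I$, so (\ref{be}) implies
\[
\int_0^\infty e^{(a+bk_j)^Ts}e^{(a+bk_j)s}ds\le\eta^{-20}I .
\]
Hence $X_j'$ and $\beta_j'$ are $O(\eta^{-24})$. Choose for $r$ an integer multiple of $\eta^{52}$ in $\mathcal I$ within distance $\eta^{52}$ of $r^\circ$. Then $\beta_j=O(\eta^{28})$.

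\emph{Step 5: the iteration $i=j+1$.} Since $\rho_j\ge\eta^6/4$, we have $k_{j+1}e_1=-\beta_j/\rho_j=O(\eta^{22})$. Both $\beta_{j+1}$ and $\rho_{j+1}$ are $O(1)$. So (\ref{entry}) gives
\[
v_{j,j+1}=p_{j+1}+O(\eta^{18})\le v_{j-1,j+1}+5\theta
\]
for large $N$. This proves (ii).\eop

We can now prove the main result.

\hd{Theorem 1.} There are absolute constants $c$ and $N_0$ such that, for every $N\ge N_0$, there is an instance satisfying Assumption 1 with the following properties.

(i) $n=5N+1$, $m=N+1$ and $\kappa=N^{20}$.

(ii) Every entry of $A,B,C,D,Q,R,K_0$ is an integer multiple of $N^{-52}/2$ of modulus at most $N^4$.

(iii) For some unit vector $x_0$, the iterates (\ref{pe})--(\ref{pi}) satisfy
\[
x_0^TP_ix_0\ge1-\frac cN\quad(0\le i\le N),\qquad\text{whereas}\qquad x_0^TP^*x_0\le\frac{10}{N^{15}} .
\]

\hd{Proof.} Take the system (\ref{ex})--(\ref{excost}) and the constant $c$ of Lemma 3, with $N\ge2c$. We choose $r_1,\dots,r_N$ in turn so that
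\begin{equation}\label{ind}
v_{j,j}\ge1-cj\eta^2,\qquad v_{j,j+1}\le5(j+1)\theta\qquad(0\le j\le N).
\end{equation}
For $j=0$ this follows from Lemma 2. Suppose that it holds for all indices below $j$. We have $cN\eta^2\le1/2$ and $5N\theta=5\eta^{15}$, so monotonicity in $i$ gives (\ref{hyp}). For $j=1$, the middle condition in (\ref{hyp}) is empty and $v_{-1,0}=0$. Lemma 3 now provides $r_j$ for which (\ref{ind}) holds at $j$. This choice does not affect earlier blocks, so the induction is complete.

Let $x_0$ be the unit vector of the coordinate $\xi_N$. For $i\le N$,
\[
x_0^TP_ix_0\ge v_{N,N}\ge1-c/N,\qquad x_0^TP^*x_0\le v_{N,N+1}\le10N^{-15}.
\]
This proves (iii). Statement (ii) follows from the construction. Finally, the norms of $A,B,C,Q,R,P_0$ are at most $3$, while $|D|\le2N^4$, $|R^{-1}|\le8N^6$ and $|Q^{-1}|=N^{20}$. This proves (i).\eop

\subsection{The upper bound}

We now consider an arbitrary instance satisfying Assumption 1. Put
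\[
E_i=P_i-P^*,\qquad \Delta_i=P_i-P_{i+1},\qquad \widehat R_i=R+D^TP_iD,
\]
\[
W_i=(K_{i+1}-K_i)^T\widehat R_i(K_{i+1}-K_i).
\]

\hd{Lemma 4.} For all $x\in\mathbb R^n$ and $u\in\mathbb R^m$,
\begin{equation}\label{square}
2x^TP_i(Ax+Bu)+|Cx+Du|^2_{P_i}+|x|_Q^2+|u|_R^2=|u-K_{i+1}x|^2_{\widehat R_i}-|x|^2_{W_i}.
\end{equation}
Moreover,
\begin{equation}\label{basic}
\mathcal L_{K_{i+1}}(\Delta_i)+W_i=0,\qquad P^*\ge\kappa^{-4}I,\qquad W_i\le\kappa^{14}P_i .
\end{equation}

\hd{Proof.} The left side of (\ref{square}) is quadratic in $u$ with leading matrix $\widehat R_i$. It is minimal at $u=K_{i+1}x$ by (\ref{pi}), and it vanishes at $u=K_ix$ by (\ref{pe}). This proves (\ref{square}). Setting $u=K_{i+1}x$ and subtracting the equation for $P_{i+1}$ gives the first relation in (\ref{basic}).

Along the optimal trajectory, It\^o's formula gives
\[
|x_0|^2\le-2\E\int_0^\infty x^T(Ax+Bu)\,ds\le3\kappa\,\E\int_0^\infty(|x|^2+|u|^2)\,ds\le3\kappa^2x_0^TP^*x_0 .
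\]
Since $\kappa\ge2$, we get $P^*\ge\kappa^{-4}I$. Finally, setting $u=0$ in (\ref{square}) gives
\[
|W_i|\le|R^{-1}|\,|B^TP_i+D^TP_iC|^2+2|A||P_i|\le4\kappa^7+2\kappa^2\le\kappa^{10}.
\]
Together with $P_i\ge\kappa^{-4}I$, this gives the last relation.\eop

Let $\delta_i\in[0,1)$ be the largest eigenvalue of $P_i^{-1}\Delta_i$. The next lemma shows that a relatively small step must contract the error. Its threshold does not depend on the dimension.

\hd{Lemma 5.} If $\delta_i\le\bar\delta:=(96\log_2\kappa)^{-2}$, then $E_{i+1}\le E_i/4$.

\hd{Proof.} Let $f$ be progressively measurable with $\|f\|^2:=\E\int_0^\infty|f|^2ds<\infty$. Apply the control $u=K_{i+1}x+\widehat R_i^{-1/2}f$ to (\ref{sys}) from $x(0)=0$, and put $\mathcal Gf=W_i^{1/2}x$. By (\ref{square}), It\^o's formula and $Q\ge\kappa^{-2}P_i$, for almost every $s$,
\begin{equation}\label{diss}
\frac{d}{ds}\E|x|^2_{P_i}\le\E|f|^2-\kappa^{-2}\E|x|^2_{P_i}-\E|\mathcal Gf|^2 .
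\end{equation}
In particular, $\mathcal G$ is a bounded causal linear operator. We show that $\|\mathcal G\|\le1/2$.

Let $\chi_U$ denote multiplication by the indicator of an interval $U$. Since $\E|x(s)|^2_{P_i}\le\|f\|^2$, (\ref{basic}) gives
\begin{equation}\label{near}
\|\chi_U\mathcal G\chi_U\|\le\kappa^7\sqrt{\ell}\qquad\text{if $U$ has length $\ell$.}
\end{equation}
Next, suppose that $f$ vanishes after time $\tau$, and let $d\ge0$. By (\ref{basic}) and (\ref{diss}),
\[
\E\int_{\tau+d}^\infty|\mathcal Gf|^2ds=\E|x(\tau+d)|^2_{\Delta_i}\le\delta_i\,\E|x(\tau+d)|^2_{P_i}\le\delta_ie^{-d/\kappa^2}\|f\|^2 .
\]
Hence
\begin{equation}\label{far}
\|\chi_V\mathcal G\chi_U\|\le\sqrt{\delta_i}\,e^{-d/(2\kappa^2)}\qquad\text{if $V$ begins a time $d\ge0$ after $U$ ends.}
\end{equation}

Divide $[0,\infty)$ into intervals of length $\kappa^2$, and bisect each of them $L=\lceil16\log_2\kappa\rceil+4$ times. By causality, $\mathcal G$ is the sum of the terms $\chi_V\mathcal G\chi_U$ in the following groups.
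\begin{itemize}
\item For each $q\ge1$, take the pairs of original intervals in which $V$ lies $q$ places after $U$. By (\ref{far}), each term has norm at most $\sqrt{\delta_i}\,e^{-(q-1)/2}$.
\item For each of the $L$ levels of bisection, take the left half $U$ and the right half $V$ of every bisected interval. By (\ref{far}), each term has norm at most $\sqrt{\delta_i}$.
\item Take $U=V$ among the shortest intervals, whose length is at most $\kappa^{-14}/16$. By (\ref{near}), each term has norm at most $1/4$.
\end{itemize}
Within one group the intervals $U$ are disjoint, and so are the intervals $V$. The sum over a group therefore obeys the same bound as its terms. Since $\sum_{q\ge1}e^{-(q-1)/2}<3$ and $L+3\le24\log_2\kappa$,
\[
\|\mathcal G\|\le(L+3)\sqrt{\delta_i}+\tfrac14\le\tfrac12 .
\]

Now let $x^*$ be the optimal trajectory from $x_0$, and put $f=\widehat R_i^{1/2}(K^*-K_{i+1})x^*$. By linearity, $W_i^{1/2}x^*=g+\mathcal Gf$, where $g$ is $W_i^{1/2}$ times the trajectory from $x_0$ under the gain $K_{i+1}$. By (\ref{basic}), $\|g\|^2=x_0^T\Delta_ix_0$. Integrating (\ref{square}) along $x^*$ gives
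\[
x_0^TE_ix_0=\|g+\mathcal Gf\|^2-\|f\|^2\le\big(\|g\|+\tfrac12\|f\|\big)^2-\|f\|^2\le\tfrac43\|g\|^2 .
\]
Thus $E_i\le\frac43(E_i-E_{i+1})$, which is the assertion.\eop

\hd{Theorem 2.} Under Assumption 1, for any number of inputs and any $0<\varepsilon<1$, the iterates (\ref{pe})--(\ref{pi}) satisfy $|P_i-P^*|\le\varepsilon$ whenever
\[
i\ge2^{15}\,n\,(\log_2\kappa)^3+\log_2(\kappa/\varepsilon).
\]

\hd{Proof.} The sequence $\det P_i$ is nonincreasing and lies in $[\kappa^{-4n},\kappa^n]$. A step with $\delta_i>\bar\delta$ multiplies it by at most $1-\bar\delta$. So the number of such steps is at most
\[
5n\ln\kappa/\bar\delta\le2^{15}n(\log_2\kappa)^3 .
\]
By Lemma 5, each remaining step divides $|E_i|$ by at least $4$. Since $|E_i|$ is nonincreasing and $|E_0|\le\kappa$, the result follows.\eop

\subsection{Comparison with noise-free systems}

\hd{Proposition 1.} Let Assumption 1 hold with $C=0$ and $D=0$. Then
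\[
|P_{i+1}-P^*|\le n\kappa^7\exp\Big(-\frac{i}{1+16\ln\kappa}\Big)\qquad(i\ge0).
\]

\hd{Proof.} Put $\widetilde B=BR^{-1/2}$, $G=\widetilde B\widetilde B^T$, $A_i=A-GP_i$ and $A_*=A-GP^*$. Both $A_i$ and $A_*$ are Hurwitz. The SARE and Lemma 4 give
\begin{equation}\label{deteq}
A_i^TE_i+E_iA_i+E_iGE_i+W_i=0,\qquad A_i^TE_{i+1}+E_{i+1}A_i+E_iGE_i=0 .
\end{equation}
For $\lambda=\sqrt{-1}\,\omega$ with $\omega$ real, put $Z=(\lambda I-A_i)^{-1}\widetilde B$ and $\Phi=I-\widetilde B^TE_iZ$. Let ${}^H$ denote the conjugate transpose. The first equation in (\ref{deteq}) gives $I-\Phi^H\Phi=Z^HW_iZ$. Also,
\[
\det\Phi=\frac{\det(\lambda I-A_*)}{\det(\lambda I-A_i)},\qquad \Phi^{-1}=I+\widetilde B^TE_i(\lambda I-A_*)^{-1}\widetilde B .
\]
From $A_*^TP^*+P^*A_*\le-Q$ we get $|(\lambda I-A_*)^{-1}|\le2\kappa^2$. So $|\Phi^{-1}|\le1+2\kappa^6\le\kappa^8$, and the eigenvalues $\sigma$ of $\Phi^H\Phi$ lie in $[\kappa^{-16},1]$. On this interval,
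\[
-\ln\sigma\le(1-\ln\sigma)(1-\sigma)\le(1+16\ln\kappa)(1-\sigma).
\]
Jensen's formula for the half-plane and Parseval's identity give, respectively,
\[
-\frac1{2\pi}\int_{\mathbb R}\ln\det(\Phi^H\Phi)\,d\omega=\tr(A_*-A_i)=\tr(GE_i),\qquad
\frac1{2\pi}\int_{\mathbb R}\tr(I-\Phi^H\Phi)\,d\omega=\tr(G\Delta_i).
\]
Hence $\tr(GE_i)\le(1+16\ln\kappa)\tr(G\Delta_i)$. It follows that
\[
\tr(GE_i)\le n\kappa^4\exp\big(-i/(1+16\ln\kappa)\big).
\]
Finally, $|E_iGE_i|\le\kappa\tr(GE_i)$ and $\int_0^\infty e^{A_i^Ts}e^{A_is}ds\le\kappa P_{i+1}\le\kappa^2I$. The second equation in (\ref{deteq}) therefore gives $|E_{i+1}|\le\kappa^3\tr(GE_i)$.\eop

\hd{Corollary 1.} Fix $q\ge20$. Consider all instances that satisfy Assumption 1 and have $n$ states, any number of inputs, and $\kappa\le n^q$. For large $n$, the largest number of exact PI steps needed to reach accuracy $1/2$ is at least $n/5$ and at most $O(q^3n\log^3n)$. Among the instances with $C=0$ and $D=0$, it is $O(q^2\log^2n)$.

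\hd{Proof.} Apply Theorem 1 with $N=\lfloor(n-1)/5\rfloor$. To reach dimension $n$, add at most four decoupled states with dynamics $d\zeta=-\frac12\zeta\,ds$ and cost $\zeta^2$. Then $|P_i-P^*|>1/2$ for $i\le N$, and $N+1\ge n/5$. The upper bounds follow from Theorem 2 and Proposition 1.\eop

\section{NUMERICAL EXAMPLE}

This section illustrates one link of the chain. The values are evaluated from the closed-form expressions above and are not used in the proofs.

We keep only the states $\xi_0,z_0,\xi_1,y_1$ and the inputs $u_0,u_1$. We take $\eta=0.1$ and, for simplicity, $\theta=0$. Then $X_{1,0}=I$, $g_1=0.1/(0.01+r_1)$ and $g_2=1/(0.01+r_1)$. With $\alpha_0$ and $\alpha_1$ as in (\ref{alpha}), equation (\ref{be}) gives
\[
v_{1,1}=\frac{g_1^2}{\alpha_0\alpha_1}\Big(1+\frac{r_1(1+\alpha_0)}2\Big).
\]
The cancellation in Step 3 of Lemma 3 occurs when $r_1g_1^2=\eta^4v_{1,1}$, that is, at $r_1\approx9.7566\times10^{-7}$. At this root, $\alpha_1\approx101.990$ and $\alpha_0\approx1.00495$, and the iterates are as follows.

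\begin{center}
\begin{tabular}{lccc}
\hline
step $i$&0&1&2\\
\hline
cost $v_{0,i}$ of block 0&1&0&0\\
gain of $u_1$ on $\xi_1$&0&$-9.999$&0\\
cost $v_{1,i}$ of block 1&1&0.9755&0\\
\hline
\end{tabular}
\end{center}

Had block 1 kept its zero gain, its cost would already have been $0$ at step 1. Its own improvement step keeps the cost at $0.9755$ for one more iteration. In Theorem 1 this happens $N$ times in succession, and the cost falls by only $O(N^{-2})$ each time.

\section{CONCLUSION}

For polynomially conditioned LQS problems with positive definite weights, the worst-case number of exact PI steps is linear in the state dimension up to logarithmic factors. Without noise it is polylogarithmic. The same bounds hold for any ADP method that reproduces the PI iterates.

The lower bound concerns specially tuned instances and says nothing about typical ones. It uses many inputs and control-dependent noise. We leave open whether it persists for a single input or for $D=0$, and what the exact power of the logarithm is.

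\end{document}
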